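\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
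\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\od}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\mathbf{grad}\,}
\newcommand{\Lo}{\text{\rm\L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Prescribed convergence rates for the moment-SoS hierarchy\\
in optimal control with a continuous value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much regularity of the value function is needed for a convergence rate of the moment-sum-of-squares hierarchy in discounted, state-constrained polynomial optimal control. On a convex state set and under standard assumptions, we show that the error decays polynomially, uniformly in the initial distribution, if and only if the value function is H\"older continuous. We then show that continuity alone guarantees no rate. For every positive nonincreasing sequence $\varrho(\ell)\to0$ with $\inf_\ell\varrho(\ell^2)/\varrho(\ell)>0$, we construct a problem with a continuous value function whose error at level $\ell$ is of exact order $\varrho(\ell)$. All these problems belong to one family with a single real parameter. The orders $1/\log\ell$ and $1/\log\log\ell$ also occur with rational data, and a further rational instance has no computable rate at all. Each example comes in two versions: one on a Euclidean ball with an initial state on the boundary, and one on a nonconvex state set with the uniform initial distribution.

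\begin{center}{\bf Keywords}\end{center}
Moment-SoS hierarchy; convergence rates; lower bounds; optimal control; state constraints; real algebraic geometry; computability.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Context.}
The moment-sum-of-squares (moment-SoS) hierarchy bounds the value function $V^\star$ of a polynomial optimal control problem from below by polynomial subsolutions of the Hamilton-Jacobi-Bellman equation \cite{LHPT}. When $V^\star\in C^{1,1}$, Korda, Henrion and Jones \cite{KHJ} proved that the error at level $\ell$ is $\cO(1/\log\log\ell)$. Schlosser, Tacchi-B\'enard and Lazarev \cite{STL} developed a general procedure for such estimates. With it they obtained $\cO(1/\log\ell)$ \cite[Corollary 4.8]{STL}, and a polynomial rate when the state set has a $C^{1,1}$ boundary \cite[Theorem 4.12]{STL}. Their argument extends to $C^{1,a}$ regularity \cite[Remark 4.13]{STL}. In \cite[Section 6]{STL} they single out the existence and regularity of an optimal solution as the main obstacle to wider use of the procedure, and they give a control problem with Lipschitz $V^\star$ that it does not cover.

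One might hope that polynomial data make regularity assumptions unnecessary. In static polynomial optimization, the rate is polynomial for every Archimedean description \cite{BM,HVZ}. The lower bounds of \cite{Stengle,BS} are polynomial as well, and the worst-case order $(\log\ell)^4/\ell^2$ has recently been announced \cite{Opt}. Polynomial rates also hold for generalized moment problems under dual attainment and a Slater-type condition \cite{GM}. In control, discounted value functions are H\"older continuous when there are no state constraints \cite{BCD}, and under state constraints there are classical sufficient conditions for continuity \cite{Soner}. This leads to the question of whether polynomial data and a \emph{continuous} value function imply a polynomial rate, or at least one of the logarithmic rates above.

\paragraph{Contribution.}
The answer is negative, and we locate the limit of the regularity assumption in \cite{STL}. All results are under the standard {\bf Assumption \ref{asm}}.

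\begin{enumerate}
\item On a convex state set, the hierarchy converges at a polynomial rate, uniformly in the initial distribution, if and only if $V^\star$ is H\"older continuous ({\bf Theorem \ref{thm:modulus}}).
\item There are problems with continuous $V^\star$ whose error is bounded \emph{above and below} by multiples of a prescribed sequence $\varrho(\ell)$. Any positive nonincreasing $\varrho(\ell)\to0$ with $\inf_\ell\varrho(\ell^2)/\varrho(\ell)>0$ is allowed, and $\varrho$ enters the data through one real parameter ({\bf Corollary \ref{cor:all}}). The orders $1/\log\ell$ and $1/\log\log\ell$ are attained with rational data ({\bf Corollary \ref{cor:log}}).
\item There is a problem with rational data and continuous $V^\star$ for which the level needed to reach accuracy $1/i$ is not bounded by any computable function of $i$ ({\bf Corollary \ref{cor:unc}}).
\end{enumerate}

Items 2 and 3 hold in two settings, both with a cube as control set. In the first, the state set is a ball and the initial state lies on its boundary ({\bf Theorem \ref{thm:ball}}). In the second, the initial distribution is uniform on a nonconvex, connected set which is the closure of its interior ({\bf Theorem \ref{thm:unif}}). The lower bounds hold for all polynomial subsolutions of degree at most $2\ell$, so no improved Positivstellensatz can remove them. We know of no earlier example with a continuous value function and a subpolynomial rate.

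Several ingredients come from elsewhere. Our upper bounds use the procedure of \cite{STL} and Friedrichs' commutator estimate \cite{Friedrichs}. Mollification was used for qualitative convergence of SoS approximations in \cite{JP}. The converse in item 1 follows the pattern of Bernstein's inverse theorems. The encoding of machines by piecewise affine maps \cite{KCG}, the iteration of a map with two alternating registers \cite{Branicky}, the compression of infinitely many steps into finite time \cite{AM} and Specker's series \cite{Specker} are classical. The new ingredient is a semialgebraic metric on the sphere in which travel times reproduce a prescribed series. It keeps the value function continuous at all states, including those that encode no valid computation, and it gives matching upper and lower estimates.

\paragraph{Outline.}
Section \ref{sec:prelim} introduces the hierarchy and the results that we quote. Section \ref{sec:method} relates the error to the modulus of continuity of $V^\star$. Section \ref{sec:construction} contains the construction, and Section \ref{sec:appl} applies it to specific rates. Section \ref{sec:limits} states what is left open, and Section \ref{sec:concl} concludes.

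\section{Preliminaries: the moment-SoS hierarchy for optimal control}\label{sec:prelim}

\subsection{Basic notations}

We write $|\cdot|$ for the Euclidean norm, $t_\pm:=\max(\pm t,0)$, and $\R_d[\vy]$ for the polynomials of degree at most $d$. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the problem at hand, but not on the level $\ell$ or on the scale parameters $\delta,\eps,i,j$. We write $a_\ell\asymp b_\ell$ if $b_\ell/C\le a_\ell\le Cb_\ell$ for all large $\ell$. For a tuple of polynomials $\vh$, the truncated quadratic module $\cQ_\ell(\vh)$ consists of the sums $\sigma_0+\sum_i\sigma_ih_i$ in which each $\sigma_i$ is a sum of squares and each term has degree at most $2\ell$. We set $\cQ(\vh):=\bigcup_\ell\cQ_\ell(\vh)$.

\subsection{The control problem and its hierarchy}

Let $\vf$ and $g$ be polynomial, let $\beta>0$, and let $\bY\subset\R^m$ and $\bU\subset\R^{n-m}$ be compact basic semialgebraic sets. Write $\bX:=\bY\times\bU=\{\vh\ge0\}$. A trajectory is \emph{admissible} if $\vu(\cdot)$ is measurable, $\dot\vy=\vf(\vy,\vu)$ and $(\vy(t),\vu(t))\in\bX$. The value function is
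\begin{equation}\label{eq:ocp}
V^\star(\vy):=\inf\left\{\int_0^\infty\e^{-\beta t}g(\vy(t),\vu(t))\,\od t\ ;\ (\vy(\cdot),\vu(\cdot))\text{ admissible},\ \vy(0)=\vy\right\}.
\end{equation}

\begin{asm}\label{asm}
The sets $\bY$ and $\bU$ have nonempty interior, $\cQ(\vh)$ is Archimedean, and $V^\star$ is finite on $\bY$. For each $\vy\in\bY$, the set $\vf(\vy,\bU)$ is convex, and so is the function $\vv\mapsto\inf\{g(\vy,\vu)\,;\,\vu\in\bU,\ \vf(\vy,\vu)=\vv\}$.
\end{asm}

Up to an affine change of variables, this is \cite[Condition 5]{STL} with the requirement $V^\star\in C^{1,1}(\bY)$ weakened to finiteness. It implies that $V^\star$ is bounded and, by the usual compactness of admissible trajectories, lower semicontinuous. The modulus of continuity of $V^\star$ is
\[
\omega(\delta):=\sup\{|V^\star(\vy)-V^\star(\tilde\vy)|\ ;\ \vy,\tilde\vy\in\bY,\ |\vy-\tilde\vy|\le\delta\}.
\]

A polynomial $V$ is a \emph{subsolution} if $g-\beta V+\vf\cdot\grad V\ge0$ on $\bX$ (we use the sign convention of \cite{KHJ}). Along an admissible trajectory, a subsolution satisfies
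\begin{equation}\label{eq:dp}
V(\vy(0))\le\int_0^T\e^{-\beta t}g(\vy(t),\vu(t))\,\od t+\e^{-\beta T}V(\vy(T)),
\end{equation}
so that $V\le V^\star$ on $\bY$. By concatenation of trajectories, \eqref{eq:dp} also holds for $V^\star$.

For a probability measure $\mu_0$ on $\bY$, level $\ell$ of the hierarchy is
\begin{equation}\label{eq:sos}
\overline{V_\ell}(\mu_0):=\sup\left\{\int V\,\od\mu_0\ ;\ V\in\R_{2\ell}[\vy],\ g-\beta V+\vf\cdot\grad V\in\cQ_\ell(\vh)\right\}.
\end{equation}
Its error and its uniform error are
\[
E_\ell(\mu_0):=\int V^\star\,\od\mu_0-\overline{V_\ell}(\mu_0),\qquad E_\ell:=\sup_{\mu_0}E_\ell(\mu_0).
\]

\begin{rem}[On the degree of $V$]
In \cite{STL}, the degree of $V$ is restricted only through the SoS constraint. In our examples there is a control $\vu$ with $\vf(\cdot,\vu)\equiv0$ and $\deg g(\cdot,\vu)=2$. Substituting it shows that the SoS constraint implies $\deg V\le2\ell$, so the two conventions agree on these examples.
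\end{rem}

\subsection{Tools from real algebraic geometry and approximation theory}

The following is \cite[Theorem 1.7]{BM} after a rescaling of the variables and of $\vh$.

\begin{thm}[Effective Putinar Positivstellensatz]\label{thm:BM}
Let $n\ge2$ and let $\cQ(\vh)$ be Archimedean. There are a cube $\bK\supset\bX$ and constants $\Gamma,\Lo\ge1$ such that every polynomial $p>0$ on $\bX$ lies in $\cQ_\ell(\vh)$ whenever
\[
\ell\ge\Gamma\,\deg(p)^{3.5n\Lo}\left(\max_{\bK}|p|\,\big/\min_{\bX}p\right)^{2.5n\Lo}.
\]
\end{thm}

We also use five classical facts.
\begin{itemize}
\item \emph{Finiteness theorem} \cite[Theorem 2.7.2]{BCR}. Over a real closed field, a closed semialgebraic set is a finite union of sets defined by non-strict polynomial inequalities.
\item \emph{\L ojasiewicz inequality} \cite[Corollary 2.6.7]{BCR}. If $\phi_1,\phi_2$ are continuous semialgebraic functions on a compact semialgebraic set and $\phi_1$ vanishes wherever $\phi_2$ does, then $|\phi_1|^q\le C|\phi_2|$ for some integer $q\ge2$.
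\item \emph{Jackson inequality} \cite{BBL}. For a $C^2$ function $\phi$ on a cube and $d\ge1$, there is a polynomial $p$ of degree at most $d$ with $\|\phi-p\|_{C^1}\le C\|\phi\|_{C^2}/d$.
\item \emph{Markov inequality} \cite{Wil}. On a convex body $\bY$, one has $\max_\bY|\grad p|\le C\deg(p)^2\max_\bY|p|$ for every polynomial $p$.
\item \emph{Bernstein inequality}. A trigonometric polynomial $p$ of degree $d$ satisfies $\max|p'|\le d\max|p|$.
\end{itemize}

\section{Method: convergence rates and the modulus of continuity}\label{sec:method}

\subsection{From smooth approximate subsolutions to certificates}

The first lemma is the procedure of \cite{STL} in the form that we need.

\begin{lem}\label{lem:STL}
Let $K\ge1$, $0<\delta\le1$ and $\delta\le\Delta\le K$. Let $\tilde V$ be a function of $\vy$ with $\|\tilde V\|_{C^2(\bK)}\le K\delta^{-2}$ and $g-\beta\tilde V+\vf\cdot\grad\tilde V\ge-\Delta$ on $\bX$. Then, for $\ell\ge C\delta^{-18n\Lo}$, some $V$ feasible for \eqref{eq:sos} satisfies $V\ge\tilde V-C\Delta$ on $\bY$. Here $C$ depends only on $K$ and the problem.
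\end{lem}

\begin{proof}
Jackson's inequality with $d=\lceil\delta^{-3}\rceil$ gives $V_d\in\R_d[\vy]$ with $\|V_d-\tilde V\|_{C^1(\bK)}\le C\delta$. Put $V:=V_d-C\Delta$, with $C$ so large that $p:=g-\beta V+\vf\cdot\grad V\ge\delta$ on $\bX$. We have $\deg p\le C\delta^{-3}$ and $\max_\bK|p|\le C\delta^{-2}$. For the stated $\ell$, {\bf Theorem \ref{thm:BM}} gives $p\in\cQ_\ell(\vh)$, and also $d\le2\ell$.
\end{proof}

\begin{lem}[Mollification]\label{lem:moll}
Let $\bY$ be convex and $V^\star$ continuous. For $0<\delta\le1$ there is $V_\delta\in C^\infty(\R^m)$ whose derivatives of order $i=0,1,2$ are bounded by $C\delta^{-i}$, such that
\[
|V_\delta-V^\star|\le C\omega(\delta)\ \text{ on }\bY,\qquad g-\beta V_\delta+\vf\cdot\grad V_\delta\ge-C(\omega(\delta)+\delta)\ \text{ on }\bX.
\]
\end{lem}

\begin{proof}
Let $\phi$ be a smooth probability density with compact support in the interior of $\bY$. Set
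\[
\psi_\vy(\tilde\vy):=\delta^{-m}\phi\big((\tilde\vy-(1-\delta)\vy)/\delta\big),\qquad V_\delta(\vy):=\int_\bY V^\star\psi_\vy.
\]
The derivative bounds are immediate. Let $(\vy,\vu)\in\bX$. By convexity, $\psi_\vy$ is supported in the interior of $\bY$, within distance $C\delta$ of $\vy$, and $\omega(C\delta)\le\lceil C\rceil\omega(\delta)$. This proves the first estimate.

For the second, apply \eqref{eq:dp} to $V^\star$ with the constant control $\vu$, small $T$, and initial points in the support of $\psi_\vy$. Integrate against $\psi_\vy$, change variables along the flow of $\vf(\cdot,\vu)$, and differentiate at $T=0$. The result is
\begin{equation}\label{eq:weak}
\int(g(\cdot,\vu)-\beta V^\star)\psi_\vy-\int V^\star\dv\big(\psi_\vy\vf(\cdot,\vu)\big)\ge0.
\end{equation}
The first integral equals $g(\vy,\vu)-\beta V_\delta(\vy)+\cO(\delta)$. Moreover, $\grad V_\delta(\vy)=-(1-\delta)\int V^\star\grad\psi_\vy$, and a compactly supported divergence has integral zero. Hence
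\[
\vf(\vy,\vu)\cdot\grad V_\delta(\vy)+\int V^\star\dv\big(\psi_\vy\vf(\cdot,\vu)\big)
=\int(V^\star-V^\star(\vy))\dv\Big(\psi_\vy\big(\vf(\cdot,\vu)-(1-\delta)\vf(\vy,\vu)\big)\Big).
\]
On the support of $\psi_\vy$, the difference $\vf(\cdot,\vu)-(1-\delta)\vf(\vy,\vu)$ is $\cO(\delta)$. The last divergence is therefore bounded in $L^1$, and the right-hand side is $\cO(\omega(\delta))$. Combining this with \eqref{eq:weak} proves the claim.
\end{proof}

\subsection{A direct and a converse theorem}

\begin{thm}[Error and modulus of continuity]\label{thm:modulus}
Let {\bf Assumption \ref{asm}} hold and let $\bY$ be convex. There is $a>0$ such that, for large $\ell$,
\begin{enumerate}
\item $E_\ell\le C(\omega(\ell^{-a})+\ell^{-a})$ if $V^\star$ is continuous;
\item $\omega(\ell^{-2m-3})\le2E_\ell+C/\ell$.
\end{enumerate}
Consequently, $E_\ell\to0$ if and only if $V^\star$ is continuous, and $E_\ell\in\cO(\ell^{-b})$ for some $b>0$ if and only if $V^\star$ is H\"older continuous.
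\end{thm}

\begin{proof}
For item 1, apply {\bf Lemmas \ref{lem:moll}} and {\bf\ref{lem:STL}} with $\delta=\ell^{-a}$ and $a=1/(19n\Lo)$.

For item 2, note that a sufficiently negative constant is feasible for \eqref{eq:sos} at some level, so $E_\ell\le C$ for large $\ell$. Fix $\vy\in\bY$, and let $\mu_0$ be the average of the Dirac measure at $\vy$ and the uniform distribution on $\bY$. Choose a feasible $V$ with $\int(V^\star-V)\,\od\mu_0\le E_\ell+1/\ell$. As $V\le V^\star$, we get
\[
V^\star(\vy)-V(\vy)\le2E_\ell+2/\ell\qquad\text{and}\qquad\|V\|_{L^1(\bY)}\le C.
\]
By Markov's inequality, $|V|\ge\frac12\max_\bY|V|$ on a subset of $\bY$ of volume at least $\ell^{-2m}/C$. Thus $\max_\bY|V|\le C\ell^{2m}$ and $\max_\bY|\grad V|\le C\ell^{2m+2}$. For $\tilde\vy\in\bY$ with $|\tilde\vy-\vy|\le\ell^{-2m-3}$, it follows that
\[
V^\star(\tilde\vy)\ge V(\tilde\vy)\ge V^\star(\vy)-2E_\ell-C/\ell.
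\]
Since $\vy$ was arbitrary, item 2 follows. The two equivalences follow from items 1 and 2 and the monotonicity of $\omega$.
\end{proof}

\begin{rem}[The nonsmooth example of \cite{STL}]
The problem $\dot y=uy$, $g=y$, $\beta=2$, $\bY=\bU=[-1,1]$ from \cite[Section 6]{STL} has a Lipschitz value function. Its hierarchy therefore converges at a polynomial rate.
\end{rem}

\section{Construction of the examples}\label{sec:construction}

We now show that polynomial data can produce a very poor modulus of continuity. In our example, the controller wants to move from the north pole of a sphere to the equator. Infinitely many annuli accumulate at the pole, and crossing the $j$-th one takes time comparable to a prescribed number $c_j$, up to a geometrically small term. A polynomial of degree $2\ell$ can resolve only $\cO(\log\ell)$ of these annuli.

\subsection{Semialgebraically generated sequences}

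\begin{dfn}[Generator]\label{dfn:gen}
A \emph{generator} of dimension $k$ consists of a compact semialgebraic set $\bA\subset\R^k$, Lipschitz semialgebraic maps $G:\bA\to\R^k$ and $c:\bA\to[0,1]$, and a point $\va_0\in\bA$. We require that the iterates $\va_{j+1}:=G(\va_j)$ stay in $\bA$, and that the numbers $c_j:=c(\va_j)$ satisfy $\sum_{j\ge0}c_j\le1$. The \emph{tail} of the generator is
\[
R(t):=\sum_{j\ge t}c_j,\qquad t\ge0.
\]
\end{dfn}

Fix a generator. We first turn $G$ into a nonexpansive map. On the truncated cone $\{\tau(1,\va)\,;\,\tau\in[0,1],\ \va\in\bA\}\subset\R^{k+1}$, define
\[
\hat G(\tau(1,\va)):=\tau(1,G(\va)),\qquad\gamma(\tau(1,\va)):=\tau c(\va).
\]
These maps are Lipschitz, because $G$ and $c$ are bounded and Lipschitz and $\tilde\tau|\va-\tilde\va|\le|\tau\va-\tilde\tau\tilde\va|+|\tau-\tilde\tau||\va|$. Extend each scalar component $\phi$ to $\R^{k+1}$ by McShane's formula $\xi\mapsto\min_{\tilde\xi}(\phi(\tilde\xi)+K|\xi-\tilde\xi|)$, where $\tilde\xi$ ranges over the cone and $K$ is an integer Lipschitz constant. The extensions are Lipschitz and semialgebraic.

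Choose a rational $\theta\in(0,1/4]$ such that $F:=\theta\hat G$ is $1$-Lipschitz. The points $\zeta_j:=\theta^j(1,\va_j)$ satisfy $F(\zeta_j)=\zeta_{j+1}$. Hence the $1$-Lipschitz function $\Phi(\xi):=\inf_j|\xi-\zeta_j|$ satisfies
\begin{equation}\label{eq:Phi}
0\le\Phi(\xi)\le|\xi-\zeta_0|,\qquad\Phi(F(\xi))\le\Phi(\xi).
\end{equation}
The function $\Phi$ is not semialgebraic. It is used only in the proofs and is not part of the data.

For $\eps>0$ and $\xi\in\R^{k+1}$ with first coordinate $\tau$, define
\[
H(\xi,\eps):=|\gamma(\xi)|+(\eps-\tau)_++(\theta\tau-\eps)_+,\qquad H_*(\eps):=\inf_jH(\zeta_j,\eps).
\]
Let the positive integer $L$ be a Lipschitz constant of $H$ with respect to $\xi$. Then
\begin{subequations}
\begin{align}
H(\xi,\eps)+L\Phi(\xi)&\ge H_*(\eps)&&\text{for all }\xi,\eps,\label{eq:H1}\\
H(\zeta_i,\eps)&=\theta^ic_i&&\text{for }\theta^{i+1}\le\eps\le\theta^i,\label{eq:H2}\\
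H_*(\eps)&\ge\theta^ic_i/4&&\text{for }\theta^i/2\le\eps\le3\theta^i/4.\label{eq:H3}
\end{align}
\end{subequations}
The first two relations are immediate. For the third, use $c_i\le1$ and note that $\eps-\theta^j\ge\theta^i/4$ when $j>i$, while $\theta^{j+1}-\eps\ge\theta^i/4$ when $j<i$.

\subsection{A semialgebraic metric on the sphere}

Let $m:=2k+6$. Let $\bB$ and $\Sph$ be the closed unit ball and the unit sphere of $\R^m$, and let $\vy_0:=(0,\ldots,0,1)$. Fix an integer $M\ge4\max_{\va\in\bA}|(1,\va)|$. For $\vx=(\vx',x_m)$ with $\vx'\ne0$ and $x_m\ge0$, define functions of $\vx$ by
\[
\eps:=|\vx'|^{1/4},\qquad(\xi_1,\xi_2,p_1,p_2,p_3):=M\frac{\vx'}{|\vx'|}\in\R^{k+1}\times\R^{k+1}\times\R^3,\qquad w_1:=\eps p_1^2,\quad w_2:=\eps p_2^2.
\]
Any values $\eps\in(0,1)$, $|\xi_1|,|\xi_2|\le M/4$ and $p_1,p_2\in[0,1]$ are taken at a unique point of $\Sph$ with $x_m>0$ and $p_3>0$. At this point $p_3\ge M/2$, so $p_3$ is a Lipschitz function of $(\xi_1,\xi_2,p_1,p_2)$.

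For a tangent vector $\vv$ at $\vx$, let a dot denote the derivative in the direction $\vv$. Put $\sigma:=L\eps^{-2}\dot\eps_+$ and
\begin{align}
B&:=w_1|\dot\xi_1|+w_2|\dot\xi_2|+(\dot w_2)_+|\xi_2-F(\xi_1)|+(\dot w_2)_-|\xi_2-\xi_1|+(\dot w_1+\dot w_2+\sigma)_+|\xi_1-\zeta_0|,\notag\\
N(\vx,\vv)&:=|\vv|+\min(1,2x_m)\left(B+\eps^{-2}H(\xi_1,\eps)\,\dot\eps_+\right).\label{eq:N}
\end{align}
Extend $N$ by $N(-\vx,-\vv):=N(\vx,\vv)$ and $N(\pm\vy_0,\vv):=|\vv|$. The function $N$ is semialgebraic and lower semicontinuous, and it is continuous away from the poles. It is convex and positively homogeneous in $\vv$. Therefore
\[
\bT:=\{(\vx,\vv)\ ;\ \vx\in\Sph,\ \vx\cdot\vv=0,\ N(\vx,\vv)\le1\}
\]
is a compact semialgebraic set with $\bT=-\bT$, whose fibers over $\Sph$ are convex and contain $0$.

\begin{rem}[Interpretation of \eqref{eq:N}]
Think of $w_1,w_2$ as amounts of fuel in two tanks with labels $\xi_1,\xi_2$. Moving away from the pole burns fuel at rate $\sigma$ and costs a toll that depends on $\xi_1$. To keep $B=0$, one fills the first tank under the label $\zeta_0$, pours into the second tank when $\xi_2=F(\xi_1)$, pours back when $\xi_1=\xi_2$, and relabels only empty tanks. The fuel then always carries a label $\zeta_j$. The tanks are small, so the traveler has to recompute this label many times in each annulus.
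\end{rem}

The \emph{length} of a Lipschitz curve in $\Sph$ is $\int N(\vx,\dot\vx)\,\od t$, and $d(\vx,\tilde\vx)$ is the infimum of the lengths of curves from $\vx$ to $\tilde\vx$. This distance need not be symmetric. Since $N\ge|\vv|$, a curve of finite length $T$ can be reparametrized on $[0,T]$ so that $(\vx,\dot\vx)\in\bT$ almost everywhere. For $j\ge1$, define the cap
\[
\bC_j:=\{\vx\in\Sph\ ;\ x_m>0,\ |\vx'|\le\theta^{4j}\}.
\]
Its \emph{rim} is the part where $\eps=\theta^j$. On $\bC_1$, the factor $\min(1,2x_m)$ equals $1$.

\begin{lem}[Distances near the pole]\label{lem:dist}
Let $j\ge1$.
\begin{enumerate}
\item Every curve from $\vy_0$ to the rim of $\bC_j$ has length at least $R(j)/16$.
\item For all $\vx,\tilde\vx\in\bC_j$ one has $d(\vx,\tilde\vx)\le C(R(j)+\theta^j)$.
\item There is $T_0<\infty$, depending only on $(\bA,G,c)$, such that $d<T_0$ on $\Sph\times\Sph$.
\end{enumerate}
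\end{lem}

\begin{proof}
\emph{Item 1.} Passing to a subarc, we may assume that the curve stays in $\bC_j$ and does not return to $\vy_0$. For $t>0$, the function $\Psi:=w_1\Phi(\xi_1)+w_2\Phi(\xi_2)$ is locally Lipschitz along the curve. Almost everywhere,
\[
\dot\Psi\le w_1|\dot\xi_1|+w_2|\dot\xi_2|+\dot w_2\big(\Phi(\xi_2)-\Phi(\xi_1)\big)+(\dot w_1+\dot w_2+\sigma)\Phi(\xi_1)-\sigma\Phi(\xi_1).
\]
By \eqref{eq:Phi} and the Lipschitz property of $\Phi$,
\[
-|\xi_2-\xi_1|\le\Phi(\xi_2)-\Phi(\xi_1)\le|\xi_2-F(\xi_1)|,\qquad0\le\Phi(\xi_1)\le|\xi_1-\zeta_0|.
\]
Hence $\dot\Psi\le B-\sigma\Phi(\xi_1)$. With \eqref{eq:H1}, this gives
\[
N\ge\dot\Psi+\eps^{-2}\big(L\Phi(\xi_1)+H(\xi_1,\eps)\big)\dot\eps_+\ge\dot\Psi+\eps^{-2}H_*(\eps)\,\dot\eps_+.
\]
Since $0\le\Psi\le C\eps$, the function $\Psi$ tends to $0$ at the start of the curve and is nonnegative at its end. The length is therefore at least $\int_0^{\theta^j}\eps^{-2}H_*(\eps)\,\od\eps$. By \eqref{eq:H3}, the interval $[\theta^i/2,3\theta^i/4]$ contributes at least $c_i/16$ to this integral for each $i\ge j$.

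\emph{Item 2.} We begin with two simple motions in $\bC_1$. If $\eps$ is constant, then $N$ is at most $C\eps$ times the speed of $\vx'/|\vx'|$. So two points with the same $\eps$ are at distance at most $C\eps$. If $\vx'/|\vx'|$ is constant, then
\begin{equation}\label{eq:in}
N\le C|\dot\eps|\qquad\text{whenever }\dot\eps\le0,
\end{equation}
so $d(\vx,\vy_0)\le C\eps$. It thus suffices to find one curve from $\vy_0$ to the rim of $\bC_j$ of length at most $C(R(j)+\theta^j)$, because such a curve meets every level $\eps\le\theta^j$.

Fix $i\ge j$. We describe how to go from $\eps=\theta^{i+1}$ to $\eps=\theta^i$, starting and ending with $w_1=w_2=0$ and $\xi_1=\xi_2=\zeta_0$. The integral of $L\eps^{-2}$ over $[\theta^{i+1},\theta^i]$ is at most $L\theta^{-i-1}$. Split this interval into $\lceil L\theta^{-2i-2}\rceil$ pieces on which the integral has the same value $w\le\theta^{i+1}$. Cross each piece as follows, keeping $p_1,p_2\ge0$ and $p_3>0$, moving labels along segments, and changing $\eps$ only in step (c).
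\begin{enumerate}
\item[(a)] Increase $w_1$ from $0$ to $w$.
\item[(b)] For $l=1,\ldots,i$, make four moves. Move $\xi_2$ to $\zeta_l$. Transfer $w$ from $w_1$ to $w_2$, keeping their sum constant. Move $\xi_1$ to $\zeta_l$. Transfer $w$ back in the same way.
\item[(c)] Increase $\eps$ across the piece with $\dot w_1=-\sigma$. This empties the first tank.
\item[(d)] Move $\xi_1$ and $\xi_2$ back to $\zeta_0$.
\end{enumerate}
These moves are possible because $|\zeta_l|\le M/4$ and $w\le\eps$. In each of them, all five terms of $B$ vanish. During step (c) we have $\xi_1=\zeta_i$. By \eqref{eq:H2}, the term with $H$ therefore contributes in total
\[
\int_{\theta^{i+1}}^{\theta^i}\theta^ic_i\,\eps^{-2}\,\od\eps\le c_i/\theta.
\]
It remains to bound the Euclidean length. During each move, $\eps$ and all coordinates of $(\xi_1,\xi_2,p_1,p_2)$ are monotone, and $|\vx'|\le\theta^{4i}$. Each move thus has Euclidean length at most $C\theta^{4i}$. There are at most $C(4i+3)\theta^{-2i}$ moves, so their total Euclidean length is at most $C\theta^i$. Concatenating these curves over all $i\ge j$, and adding the limit point $\vy_0$, gives the required curve.

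\emph{Item 3.} Outside $\pm\bC_1$ we have $N\le C|\vv|$. Inside, item 2 applies with $R(1)\le1$. None of the constants depends on $\va_0$.
\end{proof}

We also need crude bounds away from the poles. Let $0<\delta\le1$. On $\{\delta/2\le|\vx'|\le1\}$, the derivatives of order $i\le2$ of $\eps,w_1,w_2$ are $\cO(|\vx'|^{1/4-i})$, and those of $\xi_1,\xi_2$ are $\cO(|\vx'|^{-i})$. In this region \eqref{eq:N} thus gives $N\le C\delta^{-2}|\vv|$, and $N$ is $C\delta^{-3}$-Lipschitz in $(\vx,\vv)$ for bounded $\vv$. Consequently, for $\vx\in\Sph$ and tangent vectors $\vv$ in a fixed bounded set,
\begin{equation}\label{eq:Nlip}
N(\vx,\vv)\le1+C\delta^{-3}\dist((\vx,\vv),\bT)\qquad\text{if }|\vx'|\ge\delta.
\end{equation}
Indeed, the Lipschitz bound applies if this Euclidean distance is at most $\delta/2$, and the bound $N\le C\delta^{-2}$ suffices otherwise.

\subsection{The polynomial control system}

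By the finiteness theorem, $\bT=\bigcup_i\bigcap_l\{q_{il}\ge0\}$ for finitely many polynomials $q_{il}$, which we scale so that $q_{il}\le1$ on $\bT$. The polynomial
\[
Z(\vx,\vv,\vb):=\prod_i\sum_l\big(q_{il}(\vx,\vv)-b_l^2\big)^2
\]
is nonnegative. Moreover, $(\vx,\vv)\in\bT$ if and only if $Z(\vx,\vv,\vb)=0$ for some $\vb$ with entries in $[-1,1]$, and such a $\vb$ can be chosen as a semialgebraic function of $(\vx,\vv)$.

An \emph{elementary control} is a tuple $\hat\vu=(s,s',\vx,\vv,\vb)$ with $s,s'\in[0,1]$ and all other entries in $[-1,1]$. With the skew-symmetric matrix $\Omega:=\vv\vx^\top-\vx\vv^\top$, define
\begin{align*}
P(\vy,\hat\vu)&:=|\vx|^2|\vy|^2-(\vx\cdot\vy)^2+|\vy|^2\big(Z(\vx,\vv,\vb)+s'\big)\ \ge0,\\
\hat\vf(\vy,\hat\vu)&:=s\,\Omega\vy+s^2P(\vy,\hat\vu)\,\vy.
\end{align*}
To make the velocity sets convex, let a control $\vu$ consist of $m+1$ elementary controls $\hat\vu_1,\ldots,\hat\vu_{m+1}$ and numbers $t_1,\ldots,t_m\in[0,1]$. The weights $\pi_i:=t_i\prod_{l<i}(1-t_l)$, with $t_{m+1}:=1$, range over the whole simplex. Our problem is
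\begin{equation}\label{eq:data}
\bY:=\bB,\qquad\vf(\vy,\vu):=\sum_{i=1}^{m+1}\pi_i\hat\vf(\vy,\hat\vu_i),\qquad g:=y_m^2,\qquad\beta:=1.
\end{equation}
After an affine change of variables, $\bU$ is a cube. We describe $\bY$ and $\bU$ by $1-|\vy|^2\ge0$ and $1-u_i^2\ge0$. By Carath\'eodory's theorem, $\vf(\vy,\bU)$ is convex, and $g$ does not depend on $\vu$. Taking all $s_i=0$ stops the motion, so $0\le V^\star\le y_m^2$. Thus {\bf Assumption \ref{asm}} holds.

\begin{rem}[Rational coefficients]\label{rem:rat}
Suppose that $\bA,G,c$ are defined over $\Q$. The set $\bT$ depends on $\va_0$ only through $\zeta_0=(1,\va_0)$ in \eqref{eq:N}. Hence $\{(\va_0,\vx,\vv)\,;\,\va_0\in\bA,\ (\vx,\vv)\in\bT\}$ is compact and semialgebraic over $\Q$. Apply the finiteness theorem to this set over the real algebraic numbers. The coefficients of the $q_{il}$ then lie in $\Q[\eta]$ for a single real algebraic number $\eta$. Replace $\eta$ by an additional control, confined to a rational interval that isolates $\eta$ among the roots of its minimal polynomial, and add the square of that polynomial to $Z$. Then $\vf$ is a polynomial in $(\vy,\vu,\va_0)$ with rational coefficients, and $\bY,\bU,g$ do not depend on $\va_0$.
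\end{rem}

For $\vy\ne0$, put $\vn:=\vy/|\vy|$ and $z:=|\vy|^{-2}-1$. Since $P$ is homogeneous of degree two in $\vy$, the problem reads
\begin{equation}\label{eq:polar}
\dot\vn=\sum_i\pi_is_i\,\Omega_i\vn,\qquad\dot z=-2\sum_i\pi_is_i^2P(\vn,\hat\vu_i),\qquad z\ge0,\qquad g=\frac{n_m^2}{1+z}.
\end{equation}
If $P(\vn,\hat\vu)=0$, then $(\vx,\vv)\in\bT$ and $\vn=\pm\vx$, so that $(\vn,\Omega\vn)=\pm(\vx,\vv)\in\bT$. This has two consequences.

First, a trajectory that starts on $\Sph$ has $z\equiv0$, so $(\vn,\dot\vn)\in\bT$ almost everywhere by convexity of the fibers of $\bT$. Conversely, every Lipschitz curve with this property is admissible: take $s=1$, $s'=0$, $(\vx,\vv)=(\vn,\dot\vn)$ and $\vb$ with $Z=0$. Hence $d$ is the minimal travel time on $\Sph$. The restriction $W:=V^\star|_{\Sph}$ is even and vanishes on the equator. By \eqref{eq:dp} and $0\le g\le1$,
\begin{equation}\label{eq:W}
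W(\vx)\le W(\tilde\vx)+d(\vx,\tilde\vx),\qquad W\le1-\e^{-T_0}.
\end{equation}

Second, the \L ojasiewicz inequality gives an integer $q\ge2$ with $\dist((\vn,\Omega\vn),\bT)\le CP(\vn,\hat\vu)^{1/q}$. We combine this with \eqref{eq:Nlip}, the convexity of $N$, the inequality $s\le s^{2/q}$ and the concavity of $t\mapsto t^{1/q}$. Along any admissible trajectory, we obtain
\begin{equation}\label{eq:budget}
N(\vn,\dot\vn)\le\sum_i\pi_is_i\left(1+C\delta^{-3}P(\vn,\hat\vu_i)^{1/q}\right)\le1+C\delta^{-3}|\dot z|^{1/q}\qquad\text{if }|\vn'|\ge\delta.
\end{equation}

\subsection{Continuity of the value function}

\begin{lem}[Modulus of continuity]\label{lem:omega}
For the problem \eqref{eq:data} and all $j\ge1$, one has $\omega(\theta^{64qj})\le C(R(j)+\theta^j)$. In particular, $V^\star$ is continuous on $\bB$.
\end{lem}

\begin{proof}
Put $D:=R(j)+\theta^j$, $\delta:=\theta^{4j}$ and $\rho:=\delta^{4q}$. We must show that $\omega(\rho^4)\le CD$. We write $V^\star(\vn,z)$ in the coordinates of \eqref{eq:polar}. The elementary control $s=s'=1$, $\vv=0$, which we call the \emph{radial control}, gives $\dot\vn=0$ and $\dot z\le-2$. Thus
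\begin{equation}\label{eq:dump}
V^\star(\vn,\tilde z)\le V^\star(\vn,z)+\tilde z-z\qquad\text{for }\tilde z\ge z\ge0.
\end{equation}

\emph{Step 1: near the sphere.} Let $W^-$ and $W^+$ be the infimum and supremum of $W$ on $\bC_j$. By \eqref{eq:W} and {\bf Lemma \ref{lem:dist}}, $W^+-W^-\le CD$. Define
\[
W_j:=\min(W,W^-)+(W-W^+)_+.
\]
Then $W-CD\le W_j\le W$, and $W_j=W^-$ on $\pm\bC_j$. By \eqref{eq:W}, the function $W$ is locally $C\delta^{-2}$-Lipschitz where $|\vx'|>\delta/2$. Therefore $W_j$ is $C\delta^{-2}$-Lipschitz on all of $\Sph$.

We claim that along any admissible trajectory with $\vy(0)\ne0$, almost everywhere,
\begin{equation}\label{eq:claim}
\frac{\od}{\od t}W_j(\vn)\ge-\big(n_m^2-W_j(\vn)\big)-C\delta^{-3}|\dot z|^{1/q}.
\end{equation}
On the set of times where $W_j(\vn)=W^-$, the derivative vanishes almost everywhere, and \eqref{eq:claim} holds because $W_j\le W\le n_m^2$. At any other time, $\vn(t)\notin\pm\bC_j$ and $W_j-W$ is constant near $\vn(t)$. For almost every such $t$, the arc $\vn([t,t+h])$ has length $T=hN(\vn(t),\dot\vn(t))+o(h)$. It can be traversed on $\Sph$ in time $T$, so \eqref{eq:dp} gives
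\[
W(\vn(t))\le(1-\e^{-T})\big(n_m(t)^2+\cO(h)\big)+\e^{-T}W(\vn(t+h)).
\]
Letting $h\searrow0$ yields $\frac{\od}{\od t}W(\vn)\ge-(n_m^2-W(\vn))N(\vn,\dot\vn)$. Now \eqref{eq:claim} follows from \eqref{eq:budget}, $0\le n_m^2-W\le1$ and $W_j\le W$.

Multiply \eqref{eq:claim} by $\e^{-t}$ and integrate over $[0,\infty)$. Since $z$ is nonincreasing and nonnegative, we have $n_m^2\le g+z(0)$, and Jensen's inequality gives $\int_0^\infty\e^{-t}|\dot z|^{1/q}\,\od t\le z(0)^{1/q}$. Taking the infimum over trajectories, we get
\[
V^\star(\vn,z)\ge W_j(\vn)-z-C\delta^{-3}z^{1/q}.
\]
In the other direction, \eqref{eq:dump} gives $V^\star(\vn,z)\le W(\vn)+z$. On the shell $1-2\rho\le|\vy|\le1$ we have $z\le C\delta^{4q}$, and so $|V^\star-W_j(\vn)|\le CD$. As $W_j$ is $C\delta^{-2}$-Lipschitz, the values of $V^\star$ at two points of this shell within distance $\rho^4$ differ by at most $CD$.

\emph{Step 2: in the interior.} Let $0<\lambda\le1$. If $(\vn(t),z(t))$ is admissible, then so is $(\vn(\lambda t),\lambda z(\lambda t))$: in \eqref{eq:polar}, use the control $\vu(\lambda t)$ with each $s_i$ multiplied by $\lambda$. Its cost is at most
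\[
\lambda^{-1}\int_0^\infty\e^{-t}g(\vy(\lambda t))\,\od t\le\lambda^{-2}\int_0^\infty\e^{-t}g(\vy(t))\,\od t.
\]
Hence $V^\star(\vn,\lambda z)\le\lambda^{-2}V^\star(\vn,z)$. Together with \eqref{eq:dump}, this shows that $V^\star$ is locally Lipschitz in $z>0$ with constant $C(1+1/z)$.

An elementary control with $s=1$ and orthonormal $\vx,\vv$, where $\vx=\vn(0)$, moves $\vn$ along an arbitrary great circle at unit speed, with $|\dot z|\le C$. By \eqref{eq:dp}, $V^\star$ is therefore locally Lipschitz in $(\vn,z)$ with constant $C(1+1/z)$. In the variable $\vy$, it is locally $C\rho^{-3}$-Lipschitz on the shell $\rho\le|\vy|\le1-\rho$.

\emph{Step 3: conclusion.} On the ball $|\vy|\le2\rho$ we have $0\le V^\star\le4\rho^2$. Take two points of $\bB$ within distance $\rho^4$. Either both lie in this small ball, or both lie in the shell of Step 1, or the segment between them lies in the shell of Step 2. In each case, their values differ by at most $CD$.
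\end{proof}

\subsection{Obtaining the convergence rates}

\begin{lem}[Lower bound for all subsolutions]\label{lem:lower}
For $\ell\ge2$, every subsolution $V\in\R_{2\ell}[\vy]$ of the problem \eqref{eq:data} satisfies
\[
V^\star(\vy_0)-V(\vy_0)\ge R(\log\ell)/C-C/\ell.
\]
\end{lem}

\begin{proof}
Let $j:=\lceil\log\ell\rceil$, so that $R(j)=R(\log\ell)$ and $\delta:=\theta^{4j}\le\ell^{-4}$. Let $\vx_j$ minimize $W$ on the rim of $\bC_j$. By {\bf Lemma \ref{lem:dist}}, a trajectory from $\vy_0$ first reaches the rim at a time $T\in[R(j)/16,\infty]$, and $g\ge1-\delta^2$ until then. Its cost is at least
\[
(1-\e^{-T})(1-\delta^2)+\e^{-T}W(\vx_j)\ge W(\vx_j)+(1-\e^{-T})\big(1-W(\vx_j)\big)-\delta^2.
\]
With \eqref{eq:W} and $R(j)\le1$, this gives $V^\star(\vy_0)\ge W(\vx_j)+R(j)/C-\delta^2$.

It remains to show that $V(\vy_0)\le W(\vx_j)+C/\ell$. This is clear if $V(\vy_0)\le0$, so assume $V(\vy_0)>0$. Every point of $\Sph$ can be reached from $\vy_0$ within time $T_0$, so \eqref{eq:dp} gives $V\ge-\e^{T_0}$ on $\Sph$. Also $V\le V^\star\le1$. On the great circle through $\vy_0$ and $\vx_j$, the function $V$ is thus a trigonometric polynomial of degree at most $2\ell$ that is bounded by $\e^{T_0}$. Bernstein's inequality yields $V(\vy_0)\le V(\vx_j)+C\ell\delta\le W(\vx_j)+C/\ell$.
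\end{proof}

\begin{thm}[Prescribed rates on the ball]\label{thm:ball}
Consider a generator of dimension $k$ with tail $R$. The problem \eqref{eq:data} on the unit ball of $\R^{2k+6}$ satisfies {\bf Assumption \ref{asm}} and has a continuous value function. If $\mu_0$ is the Dirac measure at the boundary point $\vy_0$, then for large $\ell$,
\begin{equation}\label{eq:main}
\frac1C\,R(\log\ell)-\frac C\ell\ \le\ E_\ell(\mu_0)\ \le\ E_\ell\ \le\ C\,R\!\left(\frac{\log\ell}{C}\right)+C\ell^{-1/C}.
\end{equation}
The lower bound remains valid if $\cQ_\ell(\vh)$ in \eqref{eq:sos} is replaced by the cone of all polynomials that are nonnegative on $\bX$.
\end{thm}

\begin{proof}
Continuity is {\bf Lemma \ref{lem:omega}}, and the lower bound is {\bf Lemma \ref{lem:lower}}. For the upper bound, combine item 1 of {\bf Theorem \ref{thm:modulus}} with {\bf Lemma \ref{lem:omega}}, applied to the largest $j$ such that $\theta^{64qj}\ge\ell^{-a}$.
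\end{proof}

\subsection{The uniform initial distribution}

We now transfer the obstruction from the single point $\vy_0$ to a set of positive volume. To do so, we attach a funnel that ends at $\vy_0$.

\begin{thm}[Prescribed rates for the uniform distribution]\label{thm:unif}
For every generator of dimension $k$, there is a problem satisfying {\bf Assumption \ref{asm}} with the following properties. Its control set is a cube, its state set $\bY^\flat\subset\R^{2k+7}$ is connected and is the closure of its interior, and its value function is continuous. The estimates \eqref{eq:main} and the last sentence of {\bf Theorem \ref{thm:ball}} hold for the uniform distribution $\mu_0$ on $\bY^\flat$. The conclusion of {\bf Remark \ref{rem:rat}} also holds for this problem.
\end{thm}

\begin{proof}
We keep the notation $\vf,V^\star,\omega$ for the problem \eqref{eq:data}. Add a state $r$ and controls $u',u''\in[0,1]$. For a small rational $\kappa>0$, set
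\begin{gather*}
\bY^\flat:=\{(\vy,r)\ ;\ 1-|\vy|^2\ge0,\ \ 1-r^2\ge0,\ \ r(1-y_m)+\kappa r^{10}\ge0\},\\
\dot\vy=\vf(\vy,\vu),\qquad\dot r=u',\qquad g^\flat:=(1-u'')y_m^2+u''(1+2\kappa r),\qquad\beta:=1.
\end{gather*}
The set $\bY^\flat$ is the union of the cylinder $\bB\times[0,1]$ and the closed funnel
\[
\{(\vy,r)\in\bB\times[-1,0]\ ;\ 1-y_m\le\kappa|r|^9\}.
\]
These two pieces meet only at $(\vy_0,0)$. Each is connected and is the closure of its interior. {\bf Assumption \ref{asm}} holds as before. The minimum of $g^\flat$ over $u''$ equals $y_m^2$ on the cylinder. On the funnel it equals $1+2\kappa r$, because there $y_m^2\ge1-2\kappa|r|$.

\emph{Step 1: the value function $V^\flat$.} Since $r$ cannot decrease and may be kept constant, $V^\flat(\vy,r)=V^\star(\vy)$ on the cylinder. We claim that $V^\flat(\vy,r)=\nu(r)$ on the funnel, where
\[
\nu(r):=1+2\kappa(r+1)-\big(1+2\kappa-V^\star(\vy_0)\big)\e^r.
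\]
We have $\nu(0)=V^\star(\vy_0)$ and $\nu'=\nu-(1+2\kappa r)$. If $2\kappa\le\e^{-T_0-1}$, then \eqref{eq:W} gives $\nu'\le0$ on $[-1,0]$. Thus, on the funnel,
\begin{equation}\label{eq:nu}
g^\flat-\nu+u'\nu'\ge(u'-1)\nu'\ge0,
\end{equation}
with equality for $u'=u''=1$. A trajectory can leave the funnel only through $(\vy_0,0)$, so integrating \eqref{eq:nu} gives $V^\flat\ge\nu$.

For the reverse inequality, we must keep the state in the funnel while $u'=u''=1$. Take $\kappa$ so small that $y_m\ge1/2$ and $\vy/|\vy|\in\bC_1$ on the funnel. First use the radial control, for which $\dot y_m\ge1/8$, until $|\vy|=1$. Then follow the meridian to $\vy_0$ with $N=1$, and stop there. On the meridian, $\dot\eps\le-1/C$ by \eqref{eq:in}, and $1-y_m=1-\sqrt{1-\eps^8}$. In both phases, $(1-y_m)^{1/9}$ therefore decreases at a rate of at least $1/C$, with $C$ independent of $\kappa$. If $\kappa^{1/9}\le1/C$, the inequality $(1-y_m)^{1/9}\le\kappa^{1/9}|r|$ is preserved until $r=0$. This proves the claim.

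The two formulas for $V^\flat$ agree at $(\vy_0,0)$, so $V^\flat$ is continuous. The choice of $\kappa$ depends only on $(\bA,G,c)$, which gives the statement on rational coefficients.

\emph{Step 2: the lower bound.} Let $V$ be a subsolution of degree at most $2\ell$. Taking $r=0$ and $u'=u''=0$ shows that $V(\cdot,0)$ is a subsolution of \eqref{eq:data}. For $(\vy,r)$ in the funnel, \eqref{eq:dp} along the trajectory of Step 1 gives
\[
V^\flat(\vy,r)-V(\vy,r)\ge\e^{r}\big(V^\star(\vy_0)-V(\vy_0,0)\big).
\]
The funnel has positive volume, and $V\le V^\flat$ on all of $\bY^\flat$. The lower bound now follows from {\bf Lemma \ref{lem:lower}}.

\emph{Step 3: the upper bound.} Let $V_\delta$ be given by {\bf Lemma \ref{lem:moll}} for the problem \eqref{eq:data}, and put $\Delta:=\omega(\delta)+\delta$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. Define $\tilde\nu$ by $\tilde\nu(0):=\nu(0)$ and $\tilde\nu'(r):=(1-\chi(1+r/\delta))\nu'(r)$, and set
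\[
\tilde V(\vy,r):=\tilde\nu(r)+\chi(r/\delta)\big(V_\delta(\vy)-V_\delta(\vy_0)\big).
\]
Its $C^2$ norm on any fixed cube is $\cO(\delta^{-2})$. We check in three regions of $\bY^\flat$ that $|\tilde V-V^\flat|\le C\Delta$ and that the subsolution inequality holds up to $C\Delta$.
\begin{itemize}
\item For $r\ge0$, the function $\tilde V$ differs from $V_\delta$ by a constant of size $\cO(\Delta)$, and $g^\flat\ge y_m^2$. So {\bf Lemma \ref{lem:moll}} applies.
\item For $r\le-\delta$, we have $\tilde V=\tilde\nu=\nu+\cO(\delta)$ and $\nu'\le\tilde\nu'\le0$. So \eqref{eq:nu} applies.
\item For $-\delta<r<0$, we have $|\vy-\vy_0|^2\le2(1-y_m)\le2\delta^9$, and hence $V_\delta(\vy)-V_\delta(\vy_0)=\cO(\delta^3)$. It follows that $\partial_r\tilde V=\cO(\delta^2)$, and that $\tilde V$, $V^\flat$ and $V_\delta(\vy)$ all equal $V^\star(\vy_0)+\cO(\Delta)$. Also $g^\flat\ge y_m^2-\delta$. The left-hand side of the subsolution inequality is thus at least $y_m^2-V_\delta+\chi(r/\delta)\,\vf\cdot\grad V_\delta-C\Delta$. The convex set $\vf(\vy,\bU)$ contains $0$, so it contains $\chi(r/\delta)\vf$, and {\bf Lemma \ref{lem:moll}} applies.
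\end{itemize}
{\bf Lemma \ref{lem:STL}} does not require a convex state set. It gives $E_\ell\le C(\omega(\ell^{-a})+\ell^{-a})$ for some $a>0$, and we conclude with {\bf Lemma \ref{lem:omega}} as before.
\end{proof}

\section{Application: exact rates and uncomputability}\label{sec:appl}

Each corollary below holds in both settings: on the ball with $\mu_0$ the Dirac measure at $\vy_0$, and on $\bY^\flat$ with $\mu_0$ uniform. In all cases {\bf Assumption \ref{asm}} holds and the value function is continuous. We give the number of states for the ball; the second setting has one more.

\subsection{Logarithmic rates}

\begin{cor}[Logarithmic rates with rational data]\label{cor:log}
There is a problem with rational data and $8$ states for which $E_\ell(\mu_0)\asymp1/\log\ell$. There is a problem with rational data and $10$ states for which $E_\ell(\mu_0)\asymp1/\log\log\ell$.
\end{cor}

\begin{proof}
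Take $\bA=[0,1]$, $G(a)=a/(1+a)$, $c(a)=a-G(a)$ and $a_0=1$. The series telescopes, and $R(j)=a_j=1/(j+1)$. For the second problem, take $\bA=[0,1]^2$, the initial point $(1,1)$, and
\[
G(a,b)=\left(\frac a{1+a},\frac b{1+ab}\right),\qquad c(a,b)=b-\frac b{1+ab}.
\]
Then $1/b_{j+1}=1/b_j+1/(j+1)$, so $R(j)=b_j\asymp1/\log j$. In both cases, apply \eqref{eq:main} and {\bf Remark \ref{rem:rat}}.
\end{proof}

\subsection{All slowly varying rates in one family}

\begin{cor}[A universal family]\label{cor:all}
There is a family of problems with $10$ states, indexed by a real parameter $\alpha$, with the following properties. The state set, the control set and the cost do not depend on $\alpha$, and the dynamics is a polynomial with rational coefficients in the state, the control and $\alpha$. For every positive nonincreasing sequence $\varrho(\ell)\to0$ with $\inf_\ell\varrho(\ell^2)/\varrho(\ell)>0$, there is $\alpha\in[0,1]$ for which the value function is continuous and $E_\ell(\mu_0)\asymp\varrho(\ell)$.
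\end{cor}

\begin{proof}
Let $\bA=([0,\frac13]\cup[\frac23,1])\times[0,1]$ and $\va_0=(\alpha,1)$. For $a\le\frac13$, set $G(a,b)=(3a,b)$ and $c=0$. For $a\ge\frac23$, set $G(a,b)=(3a-2,b/2)$ and $c=b/2$. We choose $\alpha$ with ternary digits in $\{0,2\}$. The digits let us decide freely, at each step $j$, whether $b_j$ is kept or halved. If $b_j\to0$, then $R(j)=b_j$.

Put $\varrho_j:=\varrho(2^j)/\varrho(1)$. The hypothesis gives $\varrho_j\le C\varrho_{2j}$. With monotonicity, it follows that for some $K$,
\begin{equation}\label{eq:doubling}
\varrho_i\le C\left(\frac{j+1}{i+1}\right)^K\varrho_j\le C(j-i+1)^K\varrho_j\qquad\text{for }0\le i\le j.
\end{equation}
Halve $b_j$ exactly when $b_j>\varrho_j$. By induction, $b_j\ge\varrho_j/2$. Given $j$, let $i\le j$ be the last index with $b_i\le\varrho_i$. It exists because $b_0=\varrho_0=1$. Then $b_j\le2^{i+1-j}\varrho_i\le C\varrho_j$ by \eqref{eq:doubling}. Thus $R(j)\asymp\varrho_j$.

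By \eqref{eq:doubling} again, both tails in \eqref{eq:main} are of order $\varrho(\ell)$. Also $\varrho(\ell)\ge(\log\ell)^{-K}/C$ for large $\ell$, so the powers of $\ell$ in \eqref{eq:main} are negligible. The statement on the data is {\bf Remark \ref{rem:rat}}.
\end{proof}

\begin{rem}[No common rate]
Every sequence $\varsigma_\ell\to0$ is eventually dominated by a sequence $\varrho$ as above. Indeed, on the block $2^{2^i}\le\ell<2^{2^{i+1}}$, let $\varrho$ be the larger of $\sup\{\varsigma_l\,;\,l\ge2^{2^i}\}$ and half of its value on the previous block, starting from a large positive value. Hence there is no rate common to all problems with a continuous value function, even when the dimensions, the degrees and the constraint sets are fixed.
\end{rem}

\subsection{A rational instance without a computable rate}

\begin{cor}[No computable rate]\label{cor:unc}
There is a problem with rational data for which $E_\ell\to0$, but no computable function $i\mapsto\ell(i)$ satisfies $E_{\ell(i)}(\mu_0)\le1/i$ for all $i\ge1$. In the version on the ball, $V^\star(\vy_0)$ is not a computable real number.
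\end{cor}

\begin{proof}
Let $\mathcal H\subset\{1,2,\ldots\}$ be recursively enumerable and not recursive. Counter machines, whose instructions increment, decrement and test counters for zero, simulate Turing machines \cite{Minsky}. So there is a counter machine that runs forever and lists $\mathcal H$ without repetition, as the content of its first counter at the visits to a designated state.

Encode a configuration by the number of its state and by $2^{-i}$ for each counter with content $i$. Let $\bA$ be the product of the finite set of states with one copy of $[0,\frac12]\cup\{1\}$ per counter. This is a finite union of disjoint compact boxes. One step of the machine is given by a map $G$ that is affine over $\Q$ on each box, and hence Lipschitz on $\bA$. Let $c$ be the coordinate of the first counter in the designated state, and $0$ in the other states. With the initial configuration as $\va_0$, we obtain a generator with rational data and $\sum_jc_j=\sum_{i\in\mathcal H}2^{-i}\le1$.

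Suppose that a computable function $\ell(i)$ as in the statement exists. As $E_\ell(\mu_0)$ is nonincreasing, we may assume $\ell(i)\ge i$. By \eqref{eq:main}, $R(\log\ell(i))\le C/i$ for a fixed integer $C$. Given $l$, we can therefore compute $j$ with $R(j)<2^{-l}$. Then $l\in\mathcal H$ if and only if the machine lists $l$ before step $j$. This decides $\mathcal H$, a contradiction.

On the ball, $\overline{V_\ell}(\mu_0)$ is the value of a semidefinite program with rational data. By Tarski's decision procedure, it can be computed from $\ell$ to any accuracy. These values increase to $V^\star(\vy_0)$. If that number were computable, a search over $\ell$ would produce a computable function $\ell(i)$ as above.
\end{proof}

\section{Limitations}\label{sec:limits}

\paragraph{Scope of the lower bounds.}
The value functions in Section \ref{sec:appl} are continuous but not H\"older continuous. The examples therefore do not show that the bounds of \cite{KHJ,STL} are sharp under the $C^{1,1}$ hypothesis of those papers. They show that neither these bounds nor any other rate survives when that hypothesis is weakened to continuity. We have not tried to optimize the exponents in {\bf Theorem \ref{thm:modulus}}.

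\paragraph{Geometry and size of the examples.}
We obtain either a convex state set or a uniform initial distribution. We do not know whether both can hold together with a continuous value function and a subpolynomial rate. The construction uses the state constraint in an essential way, since no velocity points into the ball. The number of controls and the degree of $\vf$ are fixed within each family, but they come from the finiteness theorem and we have not estimated them.

\section{Conclusion}\label{sec:concl}

On convex state sets, the $C^{1,1}$ hypothesis behind the polynomial rate of \cite{STL} can be weakened to H\"older continuity. It cannot be weakened further if the rate is to be uniform in the initial distribution. Polynomial data do not upgrade continuity to H\"older continuity: they allow exact logarithmic rates, every slow rate described in {\bf Corollary \ref{cor:all}}, and convergence that is slower than any computable bound. A general convergence rate for the generalized moment problem must therefore assume more than an Archimedean description, Slater's condition (satisfied here by negative constants) and a continuous limit of the optimal solutions.

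\end{document}
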